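# Extended Latin Hypercube Sampling Versus Stratified Sampling: Sharp Limiting Variance Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how much extended Latin hypercube sampling gains over the simple stratified sampling that it refines. Both methods place one point in each of $N=n^s$ subcubes, and their known variance bounds for the approximation of volumes have the same order. We compute the limit of the ratio of their variances, in any fixed dimension $s\ge2$. For the volume of a strictly convex body inside the open unit cube, the limit lies between $3/7$ and $1/2$, and both constants are best possible in every dimension. The same holds for interior sets of finite perimeter that satisfy a non-resonance condition. For a non-constant integrand of class $C^3$ the limit is either $0$ or $\infty$, depending only on the values of the integrand on the faces of the cube. Stratified sampling then has variance of order $N^{-1-2/s}$. The extended method has order $N^{-1-1/s}$ unless the differences between opposite faces are constant, and order $N^{-1-4/s}$ for periodic non-additive integrands.

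## 1 Introduction

Stratification and Latin hypercube sampling are two standard ways of lowering the variance of Monte Carlo quadrature. We study what is gained by imposing the second on top of the first.

Fix $s\ge2$, put $I:=[0,1)$ and let $g\in L^2(I^s)$. For $n\ge2$, put $N:=n^s$ and $M:=n^{s-1}$, and let $\ell$ range over $\{0,\dots,n-1\}^s$. Let $U_\ell$ be independent and uniformly distributed over $I^s$. Simple stratified sampling (SSS) [7] estimates the integral of $g$ by

$$Y:=\frac1N\sum_\ell g\Big(\frac{\ell+U_\ell}{n}\Big).$$

Extended Latin hypercube sampling (ELHS) is due to El Haddad, Fakhereddine, Lécot and Venkiteswaran [6]. Write $\hat\ell_i$ for $\ell$ without its $i$th coordinate. Let $\sigma^1,\dots,\sigma^s$ be uniform random bijections $\{0,\dots,n-1\}^{s-1}\to\{0,\dots,M-1\}$, independent of each other and of the $U_\ell$. The estimator is

$$Z:=\frac1N\sum_\ell g\Big(\frac{\ell+\xi_\ell}{n}\Big),\qquad \xi^i_\ell:=\frac{\sigma^i(\hat\ell_i)+U^i_\ell}{M}.$$

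Both estimators are unbiased. The points of $Z$ form a Latin hypercube, and those in one row of subcubes parallel to the $i$th axis have almost the same $i$th offset. For $s=2$ this is the correlated multi-jittered sampling of Kensler [10], a close relative of Quenouille's unaligned systematic sampling [12].

The bound $\mathrm{Var}(Z)=\mathcal O(N^{-1-1/s})$ was proved in [6] for indicator functions of certain Lipschitz subgraphs. SSS has the same order for regular sets (see [3] for the plane). Bounds for Markov chain simulation were given in [5], again with one order for both methods. The advantage of ELHS over SSS reported in [5, 6] rests on experiments, and we know of no theorem that quantifies it. For smooth integrands, He [9] recently obtained variance expansions for several orthogonal array designs, including those of [14]. He found that reusing a permutation across strata can produce slowly decaying boundary terms. His results cover neither ELHS nor indicator functions.

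In Sect. 2 we decompose $\mathrm{Var}(Z)$. In Sect. 3 we find the limiting constants of both methods for volumes. In Sect. 4 we prove the main result: for the indicator function of any strictly convex body contained in $(0,1)^s$,

$$\frac37\le\lim_{n\to\infty}\frac{\mathrm{Var}(Z)}{\mathrm{Var}(Y)}<\frac12, \tag{1}$$

and neither constant can be improved. In Sect. 5 we treat integrands of class $C^3$.

## 2 Decomposition of the Variance

We apply within each subcube the ANOVA argument that Stein [13] used for the whole cube. Let $\|f\|$ and $V(f)$ be the $L^2$ norm and the variance of a function on a unit cube. Put $g_\ell(u):=g((\ell+u)/n)$ and let $g_\ell=\sum_Jg_{\ell,J}$ be its ANOVA decomposition. Thus $g_{\ell,J}$ depends only on the variables indexed by $J\subset\{1,\dots,s\}$ and has mean zero in each of them. Put $r_\ell:=\sum_{|J|\ge2}g_{\ell,J}$. Clearly

$$N^2\,\mathrm{Var}(Y)=\sum_\ell V(g_\ell). \tag{2}$$

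Once $i$ is fixed, we write points as $(x,y)$, where $x$ is the $i$th coordinate and $y\in I^{s-1}$. Let $P$ denote averaging in $y$ over the subcubes of side $1/n$, and put

$$R_i(u,y):=\sum_{k=0}^{n-1}g\Big(\frac{k+u}n,y\Big)-n\int_Ig(x,y)\,dx,\qquad G_i:=PR_i-\int_{I^{s-1}} R_i(\cdot,y)\,dy.$$

Let $\Pi$ denote averaging over the subcubes of $I^s$ of side $1/M$. It commutes with the ANOVA projections, and on $G_i$ it acts only in the variable $u$.

**Proposition 1.** *For $g\in L^2(I^s)$, with implied constants depending only on $s$,*

$$\begin{aligned}N^2\,\mathrm{Var}(Z)={}&\sum_\ell\|g_\ell-\Pi g_\ell\|^2+\frac{M^2}{M-1}\sum_i\|\Pi G_i\|^2\\&+\big(1+\mathcal O(M^{-1})\big)\sum_\ell\|\Pi r_\ell\|^2+\mathcal O\Big(\sum_i\|R_i-PR_i\|^2\Big).\end{aligned} \tag{3}$$

*Proof.* Condition on the bijections. The mean conditional variance of $NZ$ is the first term of (3). The conditional mean is $\sum_{\ell,J}f_{\ell,J}(\xi_\ell)$, where $f_{\ell,J}:=\Pi g_{\ell,J}$.

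Put $\theta:=-1/(M-1)$. Let $f,f'$ be centered functions on $I$, constant on the $M$ subintervals. Then $E[f(\xi_\ell^i)f'(\xi_{\ell'}^i)]$ equals $\langle f,f'\rangle$ if $\hat\ell_i=\hat\ell'_i$, and $\theta\langle f,f'\rangle$ otherwise. The coordinates are independent, so different sets $J$ give uncorrelated terms. Let $\mathcal L_i$ be the set of the $M$ rows $\{\ell:\hat\ell_i=\text{const}\}$. Two distinct indices share at most one row. Hence, for $|J|=q\ge1$, the variance of $\sum_\ell f_{\ell,J}(\xi_\ell)$ is

$$\theta^q\Big\|\sum_\ell f_{\ell,J}\Big\|^2+\theta^{q-1}(1-\theta)\sum_{i\in J}\sum_{L\in\mathcal L_i}\Big\|\sum_{\ell\in L}f_{\ell,J}\Big\|^2+\big(1-\theta^q-q\theta^{q-1}(1-\theta)\big)\sum_\ell\|f_{\ell,J}\|^2. \tag{4}$$

For $i\in J$ and $L\in\mathcal L_i$, the sum $\sum_{\ell\in L}g_{\ell,J}$ is the $J$-component of $(u,v)\mapsto R_i(u,(\hat\ell_i+v)/n)$. If $J=\{i\}$, the last coefficient in (4) vanishes, and (4) equals $M^2(M-1)^{-1}\|\Pi G_i\|^2$. If $q\ge2$, that coefficient is $1+\mathcal O(M^{-1})$, and

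$$\frac1M\Big\|\sum_\ell f_{\ell,J}\Big\|^2\le\sum_{L\in\mathcal L_i}\Big\|\sum_{\ell\in L}f_{\ell,J}\Big\|^2\le M\|R_i-PR_i\|^2.$$

Summing over $J$ gives (3). □

Thus ELHS essentially keeps the interactions within each subcube, and replaces the main effects by errors of one-dimensional systematic sampling.

## 3 Approximation of Volumes

Let $g=1_A$, where $A$ has finite perimeter in $(0,1)^s$. Let $\Gamma$ be its reduced boundary in the open cube, $\nu$ the unit normal and $S$ the surface measure. We use the area formula and two standard facts [1, Chaps. 2–3]. First, $\Gamma$ is covered, up to an $S$-null set, by countably many $C^1$ hypersurfaces with normal $\nu$. Second, on almost every line of a given direction, $g$ agrees a.e. with a step function whose jumps are the points of $\Gamma$.

For the line through $y\in I^{s-1}$ in direction $i$, let $x_1(y)<\dots<x_{K(y)}(y)$ be the jump positions and $\varepsilon_k(y)=\pm1$ the jumps. Put $\Delta_ig(y):=g(1-,y)-g(0+,y)$. By the facts above, $I^{s-1}$ splits, up to a null set, into countably many measurable *pieces*. On each piece, $K$ and the $\varepsilon_k$ are constant and $x_k$ is the restriction of a $C^1$ function with gradient $p_k=-\hat\nu_i/\nu_i$.

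We call $A$ *non-resonant* if, for every $i$, the function $K$ is essentially bounded and, for almost every $y$, none of the vectors $p_k(y)$ and $p_k(y)-p_j(y)$, $j\ne k$, belongs to $\mathbf Q^{s-1}$.

The intersection of $I^s$ with any strictly convex body is non-resonant. Indeed, the upper and lower boundary functions of the body and their difference are strictly concave or convex, so their gradients take each value at most once.

Let $T,T_1,T_2,\dots$ be independent with density $(1-|t|)_+$. Write $e(t):=\exp(2\pi\sqrt{-1}\,t)$ and $\operatorname{sinc}t:=\sin(\pi t)/(\pi t)$, so that $E\,e(tT)=\operatorname{sinc}^2t$. Let $B_k$ be the Bernoulli polynomials and $\{x\}$ the fractional part of $x$, and put

$$B(x):=B_2(\{x\})=\sum_{m\ne0}\frac{e(mx)}{2\pi^2m^2}. \tag{5}$$

With $D_i:=\sum_{j\ne i}(\nu_j/\nu_i)T_j$, we define

$$a(\nu):=\frac12E\Big|\sum_j\nu_jT_j\Big|,\qquad b(\nu):=a(\nu)-\sum_i|\nu_i|\,E\Big[\frac{(1-|D_i|)_+^3}{6}-\frac{B(D_i)}2\Big].$$

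Terms with $\nu_i=0$ are omitted throughout. Both functions are continuous, homogeneous of degree one, and invariant under permutations and sign changes.

**Proposition 2.** *If $A$ is non-resonant and $g=1_A$, then*

$$N^{1+1/s}\,\mathrm{Var}(Y)\to\int_\Gamma a(\nu)\,dS,\qquad N^{1+1/s}\,\mathrm{Var}(Z)\to\int_\Gamma b(\nu)\,dS+\frac1{12}\sum_iV(\Delta_ig).$$

*Proof.* We must find the limits of (2) and (3) divided by $M$. If a $C^1$ function $\tau$ has non-zero gradient a.e. on a measurable set $F$, it maps Lebesgue measure on $F$ to an absolutely continuous measure. By the Riemann–Lebesgue lemma,

$$\int_Ff(y)\,e(n\tau(y))\,dy\to0\qquad\text{for } f\in L^1(F). \tag{6}$$

Since $p_k\notin\mathbf Q^{s-1}$, this applies on each piece to $\tau(y)=q\cdot(x_k(y),y)$, for $q\in\mathbf Z^s\setminus\{0\}$. By Weyl's criterion, $nz$ modulo $\mathbf Z^s$ becomes uniformly distributed when $z\in\Gamma$ has any law with a density with respect to $S$.

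*Terms within subcubes.* For $v\in(-1,1)^s$, let $\eta_v$ be the periodic extension of the indicator function of $\{u\in I^s:u+v\in I^s\}$. Put

$$F_n(v):=n\int_{I^s}\eta_v(nx)\,|g(x+v/n)-g(x)|\,dx.$$

A variance is half the mean squared difference of two independent copies. Applying this also conditionally on the $i$th variable, we obtain

$$\frac1M\sum_\ell V(g_\ell)=\frac12\int F_n(v)\,dv,\qquad\frac1M\sum_\ell\big(V(g_\ell)-\|g_{\ell,\{i\}}\|^2\big)=\frac12\int_{v_i=0}F_n(v)\,d\hat v_i. \tag{7}$$

For almost every $x$, the difference in $F_n(v)$ is the parity of the number of points of $\Gamma$ on the segment $[x,x+v/n]$. If the parity is replaced by the number itself, the area formula turns $F_n(v)$ into

$$\int_\Gamma|\nu\cdot v|\int_0^1\eta_v(nz-tv)\,dt\,dS(z).$$

On a line parallel to $v$ that carries $k$ points of $\Gamma$, the replacement adds at most $k|v|$, and it adds nothing for large $n$. Since $k$ is integrable over the lines, the total change tends to zero. Therefore $F_n(v)\le|v|S(\Gamma)$ and, by uniform distribution,

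$$F_n(v)\to\prod_j(1-|v_j|)\int_\Gamma|\nu\cdot v|\,dS.$$

Dominated convergence in (7) gives the limit for $Y$. Since $E|x+T|=|x|+(1-|x|)_+^3/3$, it also gives

$$\frac1M\sum_\ell\|r_\ell\|^2\to\int_\Gamma\Big(a(\nu)-\frac16\sum_i|\nu_i|\,E(1-|D_i|)_+^3\Big)dS. \tag{8}$$

By (7) with $N$ in place of $n$, the first term of (3) is $\frac12\int F_N(v)\,dv=\mathcal O(1)$. In particular, $r_\ell$ may be replaced by $\Pi r_\ell$ in (8). The last term of (3) is also $\mathcal O(1)$, because $|R_i|\le K$.

*Terms along rows.* Fix $i$. As a function of $u$, $R_i$ has mean zero, and its Fourier coefficient of index $m\ne0$ is

$$\frac{\sum_k\omega_k(y)-\Delta_ig(y)}{2\pi\sqrt{-1}\,m},\qquad\omega_k:=1_{\{k\le K\}}\,\varepsilon_k\,e(-mnx_k).$$

By (6), $\omega_k\to0$ weakly in $L^2$, while $P\Delta_ig\to\Delta_ig$ strongly. So the mean of $P\omega_k$ and its inner product with $P\Delta_ig$ tend to zero. At a density point $y$ of a piece with $k\le K$, linearization of $x_k$ gives

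$$P\omega_k(y)=\omega_k(y)\prod_{t\ne i}e\big(mp_{k,t}(y)(\{ny_t\}-\tfrac12)\big)\operatorname{sinc}\big(mp_{k,t}(y)\big)+o(1).$$

The product over $t$ can be approximated in $L^2$, uniformly in $n$, by finite sums of functions $f(y)e(nq\cdot y)$ with $f$ bounded and $q\in\mathbf Z^{s-1}$. To see this, replace $p_k$ by a simple function and expand in a Fourier series in $ny$. For $j\neq k$ we have $q-m(p_k-p_j)\ne0$ a.e., so (6) yields $\langle P\omega_k,P\omega_j\rangle\to0$. Consequently

$$V\Big(\sum_kP\omega_k-P\Delta_ig\Big)\to\int_{I^{s-1}}\sum_{k\le K}\prod_{t\ne i}\operatorname{sinc}^2(mp_{k,t})\,dy+V(\Delta_ig).$$

By the area formula, the integral equals $\int_\Gamma|\nu_i|\,E\,e(mD_i)\,dS$. We divide by $4\pi^2m^2$ and sum over $m$, using the boundedness of $K$. Parseval's identity and (5) give

$$\|G_i\|^2\to\frac12\int_\Gamma|\nu_i|\,EB(D_i)\,dS+\frac1{12}V(\Delta_ig). \tag{9}$$

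The functions $G_i(\cdot,y)$ have Fourier coefficients $\mathcal O(1/|m|)$, uniformly in $n$ and $y$. They lie in a compact subset of $L^2(I)$, so $\|G_i-\Pi G_i\|\to0$. Inserting (8) and (9) in (3) completes the proof. □

Resonance is a familiar effect in systematic sampling [11], and some hypothesis against it is needed for (1). For $A=[1/4,1/2)^2$ and $n\equiv2\pmod4$, formulas (2) and (3) give the limiting ratio $3/4$.

## 4 Bounds for the Ratio

We now compare $a$ and $b$. For $c>0$ and $F\in C^2(\mathbf R)$,

$$EF''(x+cT)=\frac{F(x+c)-2F(x)+F(x-c)}{c^2}. \tag{10}$$

We have $E(x+cT)^2=x^2+c^2/6$ and, for $0\le x\le c$,

$$E|x+cT|=\frac c3+\frac{x^2}c-\frac{x^3}{3c^2},\qquad E|x+cT|^3=\frac{c^3}{10}+cx^2+\frac{x^4}{2c}-\frac{x^5}{10c^2}. \tag{11}$$

Put

$$\psi(x):=\frac{(1-|x|)_+^2(1+2|x|)}6,\qquad h_0(x):=\frac{(1-|x|)_+^2(1-4|x|)}{12},\qquad h:=h_0-\frac B2.$$

Then $\psi(x)=\frac12E[T\operatorname{sgn}(T+x)]$. Writing the absolute value in $a(\nu)$ as the sum times its sign, we obtain

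$$a(\nu)=\sum_i|\nu_i|\,E\psi(D_i),\qquad\frac{a(\nu)}2-b(\nu)=\sum_i|\nu_i|\,Eh(D_i). \tag{12}$$

Moreover $h_0=-\rho''/240$, where $\rho(x):=(1-|x|)_+^4(1+4|x|)$. By (10), for $c\ge1$,

$$Eh_0(x+cT)\le\frac{\rho(x)}{120c^2},\quad\text{with equality at }x=0. \tag{13}$$

**Lemma 1.** *For $\nu\ne0$ one has $b(\nu)\le a(\nu)/2$, with equality exactly when $\nu$ is parallel to a coordinate axis.*

*Proof.* Since $h(0)=0$, it suffices by (12) to show that $Eh(D)>0$ for every non-empty finite sum $D=\sum c_jT_j$ with $c_j>0$.

Suppose first that $\sum c_j^2\le9/8$, so that $\sigma^2:=ED^2\le3/16$. We have $h(x)\ge x^2/4-|x|^3/3$, since equality holds on $[-1,1]$ and $h\ge-1/12$ elsewhere. The fourth cumulant of $T$ is negative, so $E|D|^3\le\sigma(ED^4)^{1/2}<\sqrt3\,\sigma^3\le3\sigma^2/4$. Hence $Eh(D)>0$.

Now let $\sum c_j^2>9/8$. Integration by parts gives $\int h_0(x)\cos(\omega x)\,dx=w(\omega)/\omega^2$, where

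$$w(\omega):=1+\frac{\sin\omega}\omega-\frac{4(1-\cos\omega)}{\omega^2}=\sum_{k\ge2}(-1)^k\frac{(2k-2)\,\omega^{2k}}{(2k+2)!}.$$

For $0<\omega\le4$ the terms decrease in modulus, so $w(\omega)\ge\omega^4(1-\omega^2/28)/360$. For $\omega\ge4$ the first expression is at least $1/4$. Thus $w>0$ on $(0,\infty)$ and

$$w(2\pi t)\ge2.8\,t^4\qquad(0\le t\le1/2). \tag{14}$$

With $\varphi(t):=\prod_j\operatorname{sinc}^2(c_jt)$, we have $2\pi^2Eh(D)=X_1-X_2$, where

$$X_1:=\int_0^\infty\frac{w(2\pi t)\varphi(t)}{t^2}\,dt,\qquad X_2:=\sum_{m\ge1}\frac{\varphi(m)}{m^2}.$$

Since $|\operatorname{sinc}(cm)|\le|\operatorname{sinc}c|$ for integers $m\geq 1$, we may assume $\varphi(1)>0$. For $c\le1$ and $0\le t\le1$, the product formula for the sine gives

$$\operatorname{sinc}^2(ct)\ge\operatorname{sinc}^2(c)\,\exp\big(\pi^2c^2(1-t^2)/3\big). \tag{15}$$

Let $k$ be the number of $c_j$ exceeding $1$. If $k=0$, then (15) gives $\varphi\ge\exp(9\pi^2/32)\varphi(1)>16\varphi(1)$ on $[0,1/2]$. By (14), $X_1>1.86\,\varphi(1)$, whereas $X_2\le\varphi(1)\pi^2/6<1.65\,\varphi(1)$.

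If $k\ge1$, put $C:=\prod_{c_j\le1}\operatorname{sinc}^2(c_j)\prod_{c_j>1}(\pi c_j)^{-2}$. Then $X_2\le\zeta(4)C<1.09\,C$ and, by (15),

$$\frac{X_1}C\ge\int_0^1\frac{w(2\pi t)}{t^{2k+2}}\prod_{c_j>1}\sin^2(\pi c_jt)\,dt.$$

For $k=1$, the same integral over $(0,\infty)$ equals $\pi^4/60$, by the equality in (13). The part over $(1,\infty)$ is at most $(1+1/(2\pi))/3$. Hence $X_1>1.23\,C$.

For $k\ge2$, consider $\Lambda(x):=\int_0^x\log|2\sin\pi y|\,dy$. This function has period $1$ and is non-negative on $[1/2,1]$. Its minimum is $\Lambda(1/6)\ge\int_0^{1/6}\log(6y)\,dy=-1/6$. So $\Lambda(x)\ge-x/6$ for $x\ge1/2$. For $c>1$, the mean of $\log|\sin\pi ct|$ over $[0,1/2]$ is therefore at least $-\log2-1/6$. By (14) and Jensen's inequality on $[0,1/2]$,

$$\frac{X_1}C\ge1.4\exp\Big((2k-2)(1+\log2)-2k\big(\log2+\tfrac16\big)\Big)=0.35\exp\Big(\frac{5k}3-2\Big)>1.3.$$

In all cases $X_1>X_2$. □

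**Lemma 2.** *For $\nu\ne0$ one has $b(\nu)\ge3a(\nu)/7$, with equality for $\nu=(1,1,0,\dots,0)$.*

*Proof.* At the stated vector, (11) gives $a=7/30$ and $b=1/10$. In general we may assume $1=\nu_1\ge\nu_2\ge\dots\ge0$. Put

$$c:=\nu_2,\qquad\gamma:=\frac{1-c}{1-0.3c},\qquad f_0(x):=14h_0(x)-\psi(x)=(1-|x|)_+^2(1-5|x|).$$

By (12), $6a-14b=\sum_i\nu_i\,E[(f_0-7B)(D_i)]$. By (5), $EB(D_i)\ge0$.

*Reduction to the first coordinate.* We claim that, for $d\ge1$ and all $x$,

$$(20d-6)\,Eh_0(x+dT)\le E\psi(x+dT). \tag{16}$$

By (13) and symmetry, only $0\le x\le1$ needs to be checked. There

$$120d^2\,E\psi(x+dT)\ge120\int\psi(y)(d-|x-y|)\,dy=20d-6-20x^2+10x^4-4x^5.$$

This is at least $(20d-6)\rho(x)$, because $\rho\le1$ and

$$14(1-\rho(x))-20x^2+10x^4-4x^5=20x^2(1-x)(6-8x+3x^2)\ge0.$$

So (16) follows from (13).

For $i\ge2$, we apply (16) to the summand $T_1/\nu_i$ of $D_i$, conditionally on the others:

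$$Ef_0(D_i)\le-\frac{1-\nu_i}{1-0.3\nu_i}\,E\psi(D_i)\le-\gamma\,E\psi(D_i).$$

Also $a=E[|D_1|/2+(1-|D_1|)_+^3/6]$, so that

$$\sum_{i\ge2}\nu_i\,E\psi(D_i)=a-E\psi(D_1)=E\chi(D_1),\qquad\chi(x):=\frac{|x|}2\big(1-(1-|x|)_+^2\big).$$

The function $\chi$ increases with $|x|$, and $\chi(x)\ge x^2-|x|^3/2$, with equality on $[-1,1]$. It now suffices to find $\mu\le7$ such that

$$E[(f_0-\gamma\chi-\mu B)(D_1)]\le0. \tag{17}$$

*The case $c\le0.7$.* Here $\gamma>3/8$, and we take $\mu=6$. A sum of independent symmetric unimodal variables is symmetric unimodal, hence a mixture of uniform laws on intervals $[-x,x]$ [4, Chap. 1]. So it is enough that $\int_0^x(f_0-\frac38\chi-6B)\le0$ for all $x>0$. For $x\le1$ this integral is

$$-x^2\Big(\frac12-\frac{37}{24}x+\frac{77}{64}x^2\Big),$$

and the quadratic factor has negative discriminant. For $x\ge1$ it is at most $-\frac1{12}-\frac5{64}-2B_3(\{x\})$, which is negative because $|B_3|\le\sqrt3/36$ on $[0,1]$.

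*The case $c>0.7$.* Take $\mu:=6-2c$ and $f:=f_0-\gamma\chi-\mu B$. We show that the even function $\Theta(x):=Ef(x+cT)$ is non-positive. Then (17) follows by conditioning on $D_1-cT_2$.

First let $x\ge1/2$. By (5), $|EB(x+cT)|\le EB(cT)=(1-c)^2/6$, so

$$-\mu\,EB(x+cT)\le\gamma\,(1-c)(1-c/3)(1-0.3c)\le\frac{3\gamma}{16}.$$

Since $T$ is symmetric unimodal, $E\chi(x+cT)$ is non-decreasing in $x\geq 0$. By (11),

$$E\chi(x+cT)\ge E\chi(\tfrac12+cT)\ge\frac3{16}+\frac{c^2}{24}-\frac{(c-1/2)^5}{20c^2}\ge\frac3{16}.$$

Hence $\Theta(x)\le Ef_0(x+cT)$. Now $f_0$ is the second derivative of the $C^2$ function $-|x|/12-H(x)$, where $H(x):=(1-|x|)_+^4(1+3|x|)/12$ decreases with $|x|$. By (10),

$$c^2\,Ef_0(x+cT)=2H(x)-H(x-c)-\frac{(c-x)_+}6.$$

This is non-positive for $x\ge1$. For $1/2\le x<1$ we have $2H(x)<0.03$. Either $|x-c|\le0.3$ and $H(x-c)>0.03$, or $c-x>0.3$ and $(c-x)/6>0.05$. So $\Theta(x)\le0$.

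Finally let $0\le x\le1/2$. On $[-1,1]$, the function $f$ equals

$$p(y):=\frac c3-(1+2c)|y|+(5+2c-\gamma)y^2-\Big(5-\frac\gamma2\Big)|y|^3.$$

For $0\le z\le1$ we have $(f-p)(1+z)\le2\mu z+4z^2+5z^3$. Put $\delta:=(x+c-1)_+$, so that $\delta\le c^2x$. Then

$$E(f-p)(x+cT)\le\frac1{c^2}\Big(\frac{\mu\delta^3}3+\frac{\delta^4}3+\frac{\delta^5}4\Big)\le\frac{\mu c^4}3x^3+\frac{11}{24}x^4.$$

We compute $Ep(x+cT)$ from (11). Its constant term vanishes by the choice of $\mu$ and $\gamma$. We obtain $\Theta(x)\le x^2(-\alpha_0+\alpha_1x-\alpha_2x^2)$, where

$$\alpha_0=\frac1c-3+3c+\gamma\Big(1-\frac c2\Big),\qquad\alpha_1=\frac{1+2c}{3c^2}+\frac{(6-2c)c^4}3,$$

$$\alpha_2=\frac{5-\gamma/2}{2c}\Big(1-\frac x{5c}\Big)-\frac{11}{24}.$$

These coefficients are bounded as follows.

- From $1/c\ge2.8-1.96c$ and $\gamma\ge1.25(1-c)$ we get $\alpha_0\ge1.05-0.835c+0.625c^2>3/4$.
- The function $\alpha_1$ is convex on $[0.7,1]$, and its endpoint values give $\alpha_1\le7/3$.
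- From $5-\gamma/2\ge5c$ and $x/(5c)\le1/7$ we get $\alpha_2\ge15/7-11/24>5/3$.

Therefore $\Theta(x)\le-x^2(1-2x)(9-10x)/12\le0$. □

**Proposition 3.** *Let $s\ge2$ and $g=1_A$. Suppose that $A$ is non-resonant, that $S(\Gamma)>0$, and that each $\Delta_ig$ is a.e. constant. Then the limit in (1) exists and satisfies (1). This applies to every strictly convex body contained in $(0,1)^s$. In every dimension, both constants are best possible, even among ellipsoids.*

*Proof.* By Proposition 2 the limit is $\int_\Gamma b\,dS\big/\int_\Gamma a\,dS$, and Lemmas 1 and 2 apply. The upper bound is strict, since non-resonance excludes normals parallel to an axis $S$-a.e. For a body contained in the open cube, $\Delta_ig=0$.

Now flatten an ellipsoid along a direction $\nu$, keeping its other axes fixed. The distribution of its normals concentrates at $\pm\nu$, so the limiting ratio tends to $b(\nu)/a(\nu)$. The directions $(1,0,\dots,0)$ and $(1,1,0,\dots,0)$ give $1/2$ and $3/7$. □

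These two directions are also the extremal ones for central sections of the cube [2].

As an illustration, take the quarter disc used as a test case in [6]. It touches the sides of the square, but $\Delta_1g=\Delta_2g=-1$, so Proposition 3 applies. For $0<c\le1$, formulas (10)–(13) give

$$a(1,c)=\frac16+\frac{c^2}{12}-\frac{c^3}{60},\qquad b(1,c)=\frac1{12}+\frac{c^3}{60}+\frac{c^3}{12}\{1/c\}^2\big(1-\{1/c\}\big)^2.$$

The last term lies between $0$ and $c^3/192$. Integrating over the arc, we find that $N^{3/2}\,\mathrm{Var}(Y)\to0.2607\ldots$, while the limit for $Z$ lies between $0.1218$ and $0.1232$. The ratio is $0.47$ to two decimals.

## 5 Integration of Smooth Functions

For $g\in C^3([0,1]^s)$, with $\Delta_ig(y)=g(1,y)-g(0,y)$ as before, put

$$\kappa:=\frac1{12}\sum_i\|\partial_ig\|^2,\qquad\kappa_1:=\frac1{12}\sum_iV(\Delta_ig),$$

$$\kappa_3:=\frac1{720}\sum_iV(\Delta_i\partial_ig),\qquad\kappa_4:=\frac1{144}\sum_{i<j}\|\partial_i\partial_jg\|^2.$$

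We write $\sim$ when the quotient of the two sides tends to $1$. Haber [7] showed that $N\,\mathrm{Var}(Y)\sim\kappa n^{-2}$ for non-constant $g$.

**Proposition 4.** *If $s\ge2$ and $g\in C^3([0,1]^s)$ is not constant, then*

$$N\,\mathrm{Var}(Z)\sim\frac{\kappa_1}n+\frac{\kappa_3}{n^3}+\frac{\kappa_4}{n^4}+\frac{\kappa}{n^{2s}}.$$

*Consequently $\mathrm{Var}(Z)/\mathrm{Var}(Y)$ tends to $0$ if every $\Delta_ig$ is constant, and to $\infty$ otherwise.*

*Proof.* Divide (3) by $N$. By Taylor's formula on cubes of side $1/N$, the first term is $(\kappa+o(1))n^{-2s}$. Taylor's formula on cubes of side $1/n$ gives, uniformly in $\ell$,

$$r_\ell(u)=\frac1{n^2}\sum_{i<j}\partial_i\partial_jg(\ell/n)\,B_1(u_i)B_1(u_j)+\mathcal O(n^{-3}).$$

Since $\|B_1\|^2=1/12$, the third term is $(\kappa_4+o(1))n^{-4}$.

The Euler–Maclaurin formula gives, uniformly in $(u,y)$,

$$R_i(u,y)=B_1(u)\,\Delta_ig(y)+\frac{B_2(u)}{2n}\,\Delta_i\partial_ig(y)+\mathcal O(n^{-2}).$$

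Hence the second term is $(\kappa_1+o(1))n^{-1}$ and the fourth is $\mathcal O(n^{-s-2})$. This settles the case $\kappa_1>0$.

If $\kappa_1=0$, the leading term of $R_i$ does not depend on $y$, so it disappears from $G_i$ and from $R_i-PR_i$. Since $\|B_2\|^2=1/180$, the second term is then $(\kappa_3+o(1))n^{-3}$, and the fourth is $\mathcal O(n^{-s-4})$. If also $\kappa_3=0$, the second term is $\mathcal O(n^{-5})$. This settles the cases $\kappa_3>0$ and $\kappa_4>0$.

If $\kappa_4=0$, then $g$ is a sum of functions of one variable, and only the first term of (3) is non-zero. □

Table 1 shows that all four cases occur. For periodic non-additive integrands, ELHS has the order of Haber's antithetic stratified rule [8], which uses two points in each subcube.

**Table 1** Exact order $\alpha$ of the variance, $\mathrm{Var}\asymp N^{-\alpha}$.

| Integrand | SSS | ELHS |
|---|---|---|
| $x_1x_2$ | $1+2/s$ | $1+1/s$ |
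| $x_1(1-x_1)\,x_2(1-x_2)$ | $1+2/s$ | $1+3/s$ |
| $\cos(2\pi x_1)\cos(2\pi x_2)$ | $1+2/s$ | $1+4/s$ |
| $x_1+x_2$ | $1+2/s$ | $3$ |

## 6 Conclusion

For the volume of a non-resonant set away from the faces of the cube, ELHS asymptotically divides the variance of SSS by a factor greater than $2$ and at most $7/3$, whatever the dimension. For non-constant integrands of class $C^3$ the two methods never have the same order, and the values on opposite faces decide which is better. In particular, ELHS loses a factor of order $N^{1/s}$ on an integrand as simple as $x_1x_2$.

These are limits for a fixed dimension and a fixed integrand, and we have given no rate of convergence in Proposition 2. The sorted random walk of [6] integrates an indicator function at each step, but the set is random and depends on $N$. Whether the same constants govern that simulation remains open.

## References

1. Ambrosio, L., Fusco, N., Pallara, D.: Functions of Bounded Variation and Free Discontinuity Problems. Oxford University Press, Oxford (2000)
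2. Ball, K.: Cube slicing in $\mathbf R^n$. Proc. Amer. Math. Soc. **97**, 465–473 (1986)
3. Barabesi, L., Franceschi, S., Marcheselli, M.: Properties of design-based estimation under stratified spatial sampling with application to canopy coverage estimation. Ann. Appl. Stat. **6**, 210–228 (2012)
4. Dharmadhikari, S., Joag-Dev, K.: Unimodality, Convexity, and Applications. Academic Press, Boston (1988)
5. El Haddad, R., El Maalouf, J., Lécot, C., L'Ecuyer, P.: Sudoku Latin square sampling for Markov chain simulation. In: Tuffin, B., L'Ecuyer, P. (eds.) Monte Carlo and Quasi-Monte Carlo Methods 2018. Springer, Cham (2020)
6. El Haddad, R., Fakhereddine, R., Lécot, C., Venkiteswaran, G.: Extended Latin hypercube sampling for integration and simulation. In: Dick, J., et al. (eds.) Monte Carlo and Quasi-Monte Carlo Methods 2012. Springer, Berlin/Heidelberg (2013)
7. Haber, S.: A modified Monte-Carlo quadrature. Math. Comp. **20**, 361–368 (1966)
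8. Haber, S.: A modified Monte-Carlo quadrature. II. Math. Comp. **21**, 388–397 (1967)
9. He, X.: Dimension-specific numerical integration variance for general orthogonal array-based designs. Preprint, arXiv:2612.41809
10. Kensler, A.: Correlated multi-jittered sampling. Pixar Technical Memo 13-01 (2013)
11. Matheron, G.: The Theory of Regionalized Variables and Its Applications. École des Mines de Paris, Fontainebleau (1971)
12. Quenouille, M.H.: Problems in plane sampling. Ann. Math. Statist. **20**, 355–375 (1949)
13. Stein, M.: Large sample properties of simulations using Latin hypercube sampling. Technometrics **29**, 143–151 (1987)
14. Tang, B.: Orthogonal array-based Latin hypercubes. J. Amer. Statist. Assoc. **88**, 1392–1397 (1993)
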